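# How Many Students Does a Teacher Need? The Exact Exponent for Progressive Ensemble Distillation of Random Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many small students are needed to distill a random deep network into a progressive ensemble. The teacher is fully connected, with fixed depth, width $n\to\infty$, a Lipschitz activation, and Gaussian weights and inputs. Students may have any architecture described by $n^2/r$ bits, and are added one at a time with weights that do not overshoot. Without connections between students, the optimal ensemble size at squared error $\epsilon$ is $\Theta(r^k)$. The exponent $k$ is the $(1-\epsilon)$-quantile of the matching number of a contracted Galton–Watson tree determined by the activation. This holds when $k\ge1$, $r^k\le n^{1/3}$, and $\epsilon$ is not a point where $k$ jumps. For ReLU teachers with at least two hidden layers and small $\epsilon$, we have $k=\Theta(\epsilon^{-2/3})$, and students of $n^{2-\beta}$ bits, $0<\beta<1$, need ensembles of size $n^{\Theta(\beta\epsilon^{-2/3})}$. If students may read stored activations, $O(r\log(1/\epsilon))$ of them suffice.

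## 1 Introduction

Distillation replaces a large teacher by a small student [1]. Dennis, Shetty, Sevekari, Koishida and Smith [2] proposed replacing it by a sequence of small students, so that a device can stop whenever its budget runs out. Their boosting algorithm, B-DISTIL, converges if it finds a weak learner in every round. They report that this search is hard after the first round when the students are much smaller than the teacher. Their remedy is to let students read the activations of earlier ones, at some cost in parallelism.

This leaves open whether the difficulty lies in the search or in the ensembles themselves. If each student is $r$ times smaller than the teacher, then $O(r)$ students have enough memory between them to store it. Could a better architecture or training method make that many unconnected students suffice?

We answer this for random teachers. Such a teacher is a sum of nearly orthogonal components indexed by trees, whose edges carry weight matrices. Every vertex-disjoint edge of a tree multiplies the number of students needed for that component by $r$. Our contributions are as follows.

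- We find the exact exponent of the ensemble size in $r$, in the range $r^k\le n^{1/3}$ (Theorem 1). The lower bound holds for every student class of the given description length, even with full access to the teacher's weights. Greedy boosting over an explicit class of small networks attains it.
- For ReLU teachers with at least two hidden layers and polynomially smaller students, we show that no fixed polynomial bounds the ensemble size at all accuracies (Theorem 2).
- We show that connections reduce the exponent to one, and that students depending on only a bounded number of others do not reduce it at all (Theorem 3).

## 2 Background and Related Work

**The capacity gap.** Distillation is known to degrade when the student is much smaller than the teacher [3, 4]. Rate–distortion bounds [5], minimum-width bounds [6] and compressibility theorems [7] concern a single student. Applied to a whole ensemble, a bound on total description length gives only a linear dependence on $r$.

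**Boosting and its limits.** Boosting guarantees assume weak learners or a small variation norm [2, 8, 9], and Suggala et al. [10] extend boosting to composed features. We compute the relevant variation norm for a deep teacher. Bounding an ensemble through the correlations of its members is the discriminator method of Hajnal et al. [11]. Depth separations [12] exclude sums of particular shallow units for a constructed target. Here the target is typical, and students may have any depth and running time.

**Random networks.** The Hermite coefficients of the activation determine the kernel of a wide network [13], and Liang and Tran-Bach [14] identified that kernel with the generating function of a Galton–Watson process. Tree-indexed polynomial expansions are also used for message passing algorithms [15, 16]. Our expansion in Appendix A adapts these ideas. Daniely, Srebro and Vardi [17] approximate random networks by low-degree polynomials. Degree does not determine our exponent, which is at most one for every degree when there is a single hidden layer.

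**Parallel joins.** Our students split index sets into blocks, as in the join algorithm of Afrati and Ullman [18]. Beame, Koutris and Suciu [19] showed that fractional vertex covers govern one-round joins. Their lower bound counts the output tuples that a server can know. A student may encode all layers jointly and needs only to correlate with the target, so we need a different argument.

## 3 Progressive Ensemble Distillation of a Random Teacher

### 3.1 Problem Formulation

Let $Z$ be standard normal, and let $\sigma$ be a nonconstant Lipschitz function with $\mathbb E\sigma(Z)^2=1$. By ReLU we mean $\sqrt2\max(0,\cdot)$. The teacher is
$$g(x)=n^{-1/2}a^\top z_L(x),\qquad z_0(x)=x,\qquad z_\ell(x)=\sigma(W_\ell z_{\ell-1}(x)).$$
The $n\times n$ matrices $W_1,\dots,W_L$ have $N(0,1/n)$ entries and $a\sim N(0,I_n)$, all independent. Norms and inner products of functions are taken under $x\sim N(0,I_n)$.

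A *student class with gap $r$* is a set $\mathcal F$ of at most $2^{n^2/r}$ nonzero square-integrable functions, fixed before the teacher is drawn. Any architecture with $n^2/r$ bits of trainable state is an example. An *ensemble* is a sequence
$$F_0=\mathbb E_xg(x),\qquad F_t=F_{t-1}+\alpha_tf_t\quad(1\le t\le T),$$
where $f_t\in\mathcal F$ and $\alpha_t\in\mathbb R$ may depend on $g$ arbitrarily. Its *error* is $\|g-F_T\|^2$ and its *total weight* is $V=\sum_t\|\alpha_tf_t\|$.

**Definition 1.** An ensemble is *progressive* if $\langle g-F_t,\alpha_tf_t\rangle\ge0$ for all $t$. Equivalently, the error never increases as the weight of $f_t$ moves from $0$ to $\alpha_t$.

Boosting with line search and any shrinkage has this property. It implies $\|g-F_{t-1}\|^2\ge\|g-F_t\|^2+\|\alpha_tf_t\|^2$, so
$$\sum_t\|\alpha_tf_t\|^2\le\operatorname{Var}(g),\qquad V^2\le T\operatorname{Var}(g).\tag{1}$$
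We write "whp" for "with probability tending to one over the teacher as $n\to\infty$". By Lemma 1 below, $\operatorname{Var}(g)\le2$ whp. Our lower bounds apply to $V$ for all ensembles, and (1) converts them into bounds on $T$.

### 3.2 The Algorithm

For the upper bound we use matching pursuit [9], whose output is progressive.

> **Algorithm 1.** Start from $F_0$. While $\|g-F_{t-1}\|^2>\epsilon$, choose $f_t\in\mathcal F$ maximizing $|\langle g-F_{t-1},f\rangle|/\|f\|$, and add it with weight $\alpha_t=\langle g-F_{t-1},f_t\rangle/\|f_t\|^2$.

### 3.3 Finding Weak Learners

Let $h_m$ be the orthonormal Hermite polynomials. The numbers $p_m=(\mathbb E\sigma(Z)h_m(Z))^2$ sum to one. Run a Galton–Watson process with offspring law $(p_m)$ for $L$ generations, and keep only generation $L$ and its ancestors. Call the resulting tree $\mathcal T$ and its number of leaves $N$.

**Definition 2.** If $N\ge2$, the *skeleton* of $\mathcal T$ is obtained by taking the smallest subtree containing generation $L$ and suppressing all vertices of degree two. We write $\nu(\mathcal T)$ for the largest number of vertex-disjoint edges in the skeleton, and put $\nu=0$ if $N\le1$. The *error thresholds* are
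$$\epsilon_k=\Pr[\nu(\mathcal T)>k].$$

The teacher has one component for each tree, with squared norm tending to the probability of that tree. The component is a sum over one index in $[n]$ for each skeleton vertex, with one matrix on each edge. By König's theorem, some $\nu$ vertices touch every edge. Restricting each of their indices to a block of size about $n/r$ shrinks every matrix by a factor of $r$. The component therefore splits into about $r^\nu$ pieces, each of which fits in a student.

## 4 Theoretical Analysis

Our main result is that no student class improves on this splitting.

**Theorem 1 (Ensemble size).** *Fix $\sigma$, $L$, an integer $k\ge1$ and $\epsilon>0$. There are $c,C>0$, depending only on these, such that:*

*(a) If $\epsilon>\epsilon_k$ and $1\le r\le cn$, there is a class with gap $r$ on which Algorithm 1 stops whp after at most $Cr^k$ rounds. Each student takes at most $n^2/r$ arithmetic operations to evaluate.*

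*(b) If $\epsilon<\epsilon_{k-1}$ and $1\le r^k\le n^{1/3}$, then for every class with gap $r$, whp every ensemble with error at most $\epsilon$ has $V^2\ge cr^k$. This holds with any constant in place of $F_0$.*

*Hence for $\epsilon_k<\epsilon<\epsilon_{k-1}$ and $1\le r^k\le n^{1/3}$, the optimal size of a progressive ensemble is $\Theta(r^k)$.*

Part (b) also applies to uniform averages, the form that B-DISTIL returns. An average of unconnected students of norm at most $G$ has $V\le G$. If $G^2<cr^k$, no number of rounds brings its population error down to $\epsilon$.

The idea behind (b) is as follows. By Gaussian isoperimetry, the teacher's weights are within relative distance $O(r^{-1/2})$ of weights about which a given student knows nothing. Each edge matrix is thus an unknown part plus a small correction. We show that a single unknown edge destroys the correlation, whatever the other edges carry. Only the corrections remain, and their sizes multiply over a matching.

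For much smaller students, we determine the exponent up to a constant factor.

**Theorem 2 (Polynomial gaps).** *Let $\sigma$ be ReLU and $L\ge2$. There are $c_0,C_0>0$, depending only on $L$, with the following property. Fix $\beta\in(0,1)$ and a sufficiently small $\epsilon>0$, depending on $\beta$ and $L$, and let $r=n^\beta$. For every class with gap $r$, whp every ensemble with error at most $\epsilon$ has*
$$V^2\ge r^{c_0\epsilon^{-2/3}}.$$
*For some class with gap $r$, Algorithm 1 stops whp within $r^{C_0\epsilon^{-2/3}}$ rounds.*

Here progressiveness is inessential: for small $\epsilon$, any fixed polynomial bound on $\|\alpha_tf_t\|$ forces $T\ge n^{\Omega(\beta\epsilon^{-2/3})}$.

We next allow connections. A *connected class with gap $r$* is a fixed list of at most $2^{n^2/r}$ programs. A student runs one program on $x$ and on the vectors stored by a subset of earlier students, taken in order. It stores a vector and outputs a square-integrable prediction $f_t$. Its *ancestry* consists of itself and all students on which it depends, directly or indirectly.

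**Theorem 3 (Connections).**

*(a) Fix $\epsilon\in(0,1)$ and let $1\le r=o(n)$. For some connected class with gap $r$, whp there is a progressive ensemble with error at most $\epsilon$ and $T\le C_1r\log(2/\epsilon)$, where $C_1$ depends only on $\sigma$ and $L$. Each student reads at most $n$ stored numbers and performs at most $n^2/r$ arithmetic operations and evaluations of $\sigma$.*

*(b) Assume the conditions of Theorem 1(b), and let $1\le D\le r/3$. For every connected class with gap $r$, whp every ensemble with error at most $\epsilon$ and ancestries of size at most $D$ has $V^2\ge c\,(r/(3D))^k$.*

Part (a) simply slices a quantized teacher, and all students but the last only store activations. Part (b) shows that a progressive ensemble of $O(r)$ students needs an ancestry of size $\Omega(r^{1-1/k})$. The proofs are in Appendix C.

## 5 Evaluating the Exponent

Let $k(\epsilon)=\min\{k:\epsilon_k<\epsilon\}$.

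**Proposition 4.**

*(i) If $L=1$, then $k(\epsilon)\le1$.*

*(ii) For ReLU and fixed $L\ge2$, $\epsilon_k=\Theta(k^{-3/2})$. Thus $k(\epsilon)=\Theta(\epsilon^{-2/3})$ as $\epsilon\to0$.*

*(iii) If $\sigma$ is nonlinear and $\mathbb E\sigma(Z)=0$, then for fixed $\epsilon\in(0,1)$, $k(\epsilon)^{1/L}\to\mathbb E\sigma'(Z)^2>1$ as $L\to\infty$.*

So for a normalized tanh activation, the exponent itself grows exponentially with depth.

As an example, take ReLU with $L=2$, where $\operatorname{Var}(g)$ tends to about $0.506$. Suppose the root has $i$ children with one leaf and $j$ children with several. Then $\nu=j+1$ if $i\ge2$, or if $i=1$ and $j\ge2$. Otherwise $\nu=j$. The pair $(i,j)$ has generating function $\sum_mp_m\big(\frac1\pi+\frac s2+(\frac12-\frac1\pi)t\big)^m$, which gives the following rounded thresholds.

| Squared error | Optimal size without connections |
|---|---|
| $0.018<\epsilon<0.205$ | $\Theta(r)$ |
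| $0.0064<\epsilon<0.018$ | $\Theta(r^2)$ |
| $\epsilon<0.0064$ | $\Omega(r^3)$ |

## 6 Limitations, Broader Impact, and Future Work

For random deep teachers, the loss from using unconnected students is a limit of representation, and no training method removes it. This supports the use of connections in [2] and gives a cost for dropping them in favor of parallel execution.

Our results are asymptotic, and their constants depend on the accuracy and depth. They do not cover trained teachers, which may be more compressible. The exact exponent is proved only for $r^k\le n^{1/3}$. The bounds on $T$ do not cover arbitrarily large cancelling weights or a nonlinear head that reads every student. Algorithm 1 assumes exact search over the class, so we make no claim about training time. A natural next question is how the exponent falls with the number of synchronization rounds.

## A Tree Expansion of the Teacher

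**Conventions.** Constants $c,C$ may change from line to line. They may depend on $\sigma,L,\epsilon$ and the trees under discussion, but never on $n$, $r$ or $\mathcal F$. Matrices carry the operator norm unless marked $F$, and tensors carry the Euclidean norm. We write $\tau=\operatorname{tr}/n$, $\langle u,v\rangle_n=u^\top v/n$, and $\odot$ for the entrywise product.

We use the following standard facts [20, 21]. For $X\sim N(0,s^2I)$:

- (Concentration) If $\Phi$ is $\lambda$-Lipschitz, then $\Pr[|\Phi(X)-\mathbb E\Phi(X)|>u]\le2e^{-u^2/(2\lambda^2s^2)}$.
- (Isoperimetry) If $\Pr[X\in\mathcal A]\ge\frac12$, then $\Pr[\operatorname{dist}(X,\mathcal A)>u]\le e^{-u^2/(2s^2)}$.
- (Poincaré) $\operatorname{Var}\Phi(X)\le s^2\,\mathbb E\|\nabla\Phi(X)\|^2$.

Also, $W=(W_1,\dots,W_L)$ lies in the convex set $\Omega=\{\max_\ell\|W_\ell\|\le3\}$ except with probability $Le^{-n/2}$. An $n\times n$ matrix with independent centered entries in $[-1,1]$ has expected norm $O(\sqrt n)$.

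For an order-$N$ tensor $S$, let $I_N(S)$ be the degree-$N$ Hermite component of $x\mapsto\langle S,x^{\otimes N}\rangle$. Then $\|I_N(S)\|\le\sqrt{N!}\,\|S\|$. So every $f$ has a tensor $\mathbf f$ with
$$\langle f,I_N(S)\rangle=\langle\mathbf f,S\rangle,\qquad\|\mathbf f\|\le\sqrt{N!}\,\|f\|.\tag{2}$$

**The components.** Let $\kappa(t)=\sum_mp_mt^m$, with $\ell$-fold iterate $\kappa_\ell$. Put $q_\ell=\kappa_\ell(0)<1$, $s_\ell=\sqrt{1-q_{\ell-1}}$, and
$$\psi_{\ell,m}(b)=\mathbb E[\sigma(b+s_\ell Z)h_m(Z)],\qquad p_{\ell,m}=\mathbb E\,\psi_{\ell,m}(\sqrt{q_{\ell-1}}\,Z)^2.$$
Each $\psi_{\ell,m}$ is Lipschitz. It is bounded when $m\ge1$, since we may subtract $\sigma(b)$ inside the expectation. Mehler's formula gives $\sum_mp_{\ell,m}t^m=\kappa(q_{\ell-1}+s_\ell^2t)$. Hence $p_{\ell,m}$ is the probability that exactly $m$ children of the root have lines surviving to generation $\ell$.

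Let $\mathbb T_\ell$ be the set of isomorphism types of nonempty trees that occur with positive probability $\pi(\cdot)$ when the process runs for $\ell$ generations. Thus $\mathbb T_0=\{\bullet\}$. Suppose $\mathcal T\in\mathbb T_\ell$ has root subtrees $\mathcal U_1,\dots,\mathcal U_m$, with type $\mathcal U$ occurring $m_{\mathcal U}$ times. Then
$$\pi(\mathcal T)=p_{\ell,m}\,m!\prod_{\mathcal U}\frac{(\pi(\mathcal U)/s_\ell^2)^{m_{\mathcal U}}}{m_{\mathcal U}!}.\tag{3}$$

Set $\mu_0=0$, $b_\ell=W_\ell\mu_{\ell-1}$ and $\mu_\ell=\psi_{\ell,0}(b_\ell)$. The vector $d_{\mathcal T}=\psi_{\ell,m}(b_\ell)/(p_{\ell,m}\prod m_{\mathcal U}!)^{1/2}$ has bounded entries and depends only on $W_1,\dots,W_\ell$. Starting from the basis vectors $Y_\bullet(i)=\mathbf e_i$, define
$$Y_{\mathcal T}(i)=d_{\mathcal T}(i)\bigotimes_{c=1}^m\sum_jW_\ell(i,j)\,Y_{\mathcal U_c}(j).\tag{4}$$
For $\mathcal T\in\mathbb T_L$ with $N$ leaves, let $S_{\mathcal T}=n^{-1/2}\sum_ia_iY_{\mathcal T}(i)$ and $G_{\mathcal T}=I_N(S_{\mathcal T})$.

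**Lemma 1.** *For $\mathcal T,\mathcal T'\in\mathbb T_L$, in probability,*
$$\operatorname{Var}(g)\to\pi(\mathbb T_L),\qquad\langle g,G_{\mathcal T}\rangle\to\sqrt{\pi(\mathcal T)},\qquad\langle G_{\mathcal T},G_{\mathcal T'}\rangle\to\mathbf 1\{\mathcal T=\mathcal T'\}.$$

*Proof.* Define $\phi_\bullet(x)=x$ and
$$\phi_{\mathcal T}(x)=p_{\ell,m}^{-1/2}\,\psi_{\ell,m}(b_\ell)\odot\bigodot_{\mathcal U}h_{m_{\mathcal U}}(W_\ell\phi_{\mathcal U}(x)).$$
Coordinate $i$ is a polynomial of degree at most $N$, with degree-$N$ homogeneous part $\langle Y_{\mathcal T}(i),x^{\otimes N}\rangle$. Let $x,x'$ be standard Gaussian inputs with correlation $\rho\in[0,1]$. We claim that for $\mathcal T,\mathcal T'\in\mathbb T_\ell$, in mean square over weights and inputs,
$$\begin{aligned}
\langle\phi_{\mathcal T}(x),\phi_{\mathcal T'}(x')\rangle_n&\to\rho^N\mathbf 1\{\mathcal T=\mathcal T'\},&\langle\phi_{\mathcal T}(x),\mu_\ell\rangle_n&\to0,\\
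\langle z_\ell(x),\phi_{\mathcal T}(x)\rangle_n&\to\sqrt{\pi(\mathcal T)},&\langle z_\ell(x),\mu_\ell\rangle_n&\to q_\ell,\\
\langle z_\ell(x),z_\ell(x')\rangle_n&\to\kappa_\ell(\rho),&\langle\mu_\ell,\mu_\ell\rangle_n&\to q_\ell.
\end{aligned}\tag{5}$$

For $\ell=0$ this is the law of large numbers. For the induction step, condition on the inputs and the lower layers. As $u$ ranges over the finitely many level-$(\ell-1)$ vectors involved, the variables $(W_\ell u)_i$ are jointly Gaussian with covariances $\langle u,u'\rangle_n$, and i.i.d. in $i$. Level-$\ell$ coordinates are continuous functions of these with polynomial growth. So all moments stay bounded, and by Chebyshev's inequality each inner product converges to its expectation under the limiting Gaussian law.

Under that law, a coordinate $b$ of $b_\ell$ is $N(0,q_{\ell-1})$. The coordinates $(y_{\mathcal U},y'_{\mathcal U})$ of $W_\ell\phi_{\mathcal U}$ at $x$ and $x'$ are standard pairs with correlation $\rho^{N(\mathcal U)}$, independent of each other and of $b$. The teacher's preactivation is $b+s_\ell U$, where $U$ is standard, $(U,(y_{\mathcal U}))$ is independent of $b$, and $\operatorname{Cov}(U,y_{\mathcal U})=\sqrt{\pi(\mathcal U)}/s_\ell$. Now (5) follows from Hermite orthogonality, (3), and
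$$\mathbb E\Big[h_j(U)\prod_{\mathcal U}h_{m_{\mathcal U}}(y_{\mathcal U})\Big]=\mathbf 1\{j=m\}\sqrt{\frac{m!}{\prod m_{\mathcal U}!}}\prod_{\mathcal U}\operatorname{Cov}(U,y_{\mathcal U})^{m_{\mathcal U}}.$$

Next let each of $\Phi,\Phi'$ be $z_L-\mu_L$ or some $\phi_{\mathcal T}$. The inner product of $n^{-1/2}a^\top\Phi$ and $n^{-1/2}a^\top\Phi'$ is $a^\top Ma/n$, where $M=\mathbb E_x\Phi\Phi'^\top$. Given $W$, its mean is $\mathbb E_x\langle\Phi,\Phi'\rangle_n$. Its variance is at most
$$2\|M\|_F^2/n^2=2\,\mathbb E_{x,x'}\langle\Phi(x),\Phi(x')\rangle_n\langle\Phi'(x),\Phi'(x')\rangle_n$$
with $\rho=0$, which tends to zero by (5). The case $\rho=0$ also shows that $F_0-n^{-1/2}a^\top\mu_L\to0$. This proves the three limits with $g-F_0$ in place of $g$ and $g_{\mathcal T}=n^{-1/2}a^\top\phi_{\mathcal T}$ in place of $G_{\mathcal T}$.

Finally, let $g_{\mathcal T}^{(j)}$ be the Hermite components of $g_{\mathcal T}$, so that $g^{(N)}_{\mathcal T}=G_{\mathcal T}$. By (5), $\mathbb E\sum_{j\le N}\rho^j\|g_{\mathcal T}^{(j)}\|^2\to\rho^N$. Comparing $\rho=\frac12$ with $\rho=1$ gives $\mathbb E\sum_{j<N}(2^{-j}-2^{-N})\|g_{\mathcal T}^{(j)}\|^2\to0$. Hence $\|g_{\mathcal T}-G_{\mathcal T}\|\to0$. ∎

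## B Tree Tensors

### B.1 Passing to the skeleton

Fix $\mathcal T$ with $N\ge2$. Its skeleton $(\mathcal V,\mathcal E)$ has no vertex of degree two. Given vectors $d_v$ and matrices $X_{uv}=X_{vu}^\top$, define
$$S[\mathbf d,X]=n^{-1/2}\sum_{i\in[n]^{\mathcal V}}\ \prod_{v\text{ internal}}d_v(i_v)\prod_{uv\in\mathcal E}X_{uv}(i_u,i_v)\bigotimes_{v\text{ leaf}}\mathbf e_{i_v}.\tag{6}$$
Let $\mathcal B$ be the set of matrices whose absolute row and column sums are at most one. Its members have norm at most one. By Birkhoff's theorem, it is the convex hull of the signed permutation matrices.

**Lemma 2.** *Suppose that all $\|d_v\|_\infty$, $\|\tilde d_v\|_\infty$, $\|X_e\|$ and $\|\tilde X_e\|$ are bounded by a constant. For each edge $e$ there are $P,Q\in C\mathcal B$, not depending on $X_e$ or $\tilde X_e$, such that*
$$\langle S[\mathbf d,X],S[\tilde{\mathbf d},\tilde X]\rangle=\tau(X_e^\top P\tilde X_eQ^\top).$$
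*In particular, by scaling, $\|S[\mathbf d,X]\|\le C\prod_v\|d_v\|_\infty\prod_e\|X_e\|$.*

*Proof.* Write $D_v=\operatorname{diag}(d_v)$. Put $Q_{u\to v}=I$ if $u$ is a leaf, and otherwise
$$Q_{u\to v}=D_u\Big(\bigodot_{w\sim u,\ w\ne v}X_{uw}Q_{w\to u}\tilde X_{uw}^\top\Big)\tilde D_u.\tag{7}$$
Summing out indices toward $e=uv$ gives the formula with $P=Q_{u\to v}$ and $Q=Q_{v\to u}$. By Cauchy–Schwarz, an entrywise product of at least two matrices of norm at most one lies in $\mathcal B$. Every product in (7) has at least two factors, so induction gives $Q_{u\to v}\in C\mathcal B$. ∎

Let $o$ be the highest vertex of $\mathcal T$ with at least two children. A *weighting* $\mathbf d$ assigns a vector to $o$ and to every non-leaf vertex below it. Put $\eta=\sqrt{(\log n)/n}$. A weighting is *admissible* if all $\|d_v\|_\infty\le1$ and $|\tau(D_o)|\le\eta$.

Each skeleton edge $e$ is a path in $\mathcal T$. Summing over the indices of its interior vertices gives a matrix $A_e(W,\mathbf d)$ of one of two forms:

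- A *descending* edge has $A_e=W_\ell DW_{\ell-1}D'\cdots W_{\ell'}$.
- If $o$ has exactly two children, the *bent* edge through $o$ has $A_e=H_1^\top W_\ell^\top D_oW_\ell H_2$. Each $H_j$ is $I$ or a product $DW_{\ell-1}\cdots D'W_{\ell'}$.

For $W\in\Omega$ and admissible $\mathbf d$, we have $\|A_e\|\le9^L$. Write $S(W,\mathbf d)=S[\mathbf d,A(W,\mathbf d)]$.

**Lemma 3.** *(i) Given $W\in\Omega$, with probability at least $1-n^{-2}$ over $a$, $S_{\mathcal T}=C\sqrt{\log n}\,S(W,\mathbf d)$ for an admissible $\mathbf d$.*

*(ii) For each $\delta>0$ there is $C_\delta$ such that whp $\|S_{\mathcal T}-C_\delta S(W,\mathbf d)\|\le\delta$ for an admissible $\mathbf d$.*

*Proof.* Fix $W\in\Omega$ and sum out the vertices above $o$ in (4). This writes $S_{\mathcal T}$ as $S(W,\cdot)$ at a weighting whose vectors are bounded, except at $o$. The vector there is $\xi\odot d$, where $d$ is bounded, $\xi=Ma$, $\|M\|\le C$, and $d,M$ depend only on $W$.

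The variables $\xi_i$ and $\sqrt n\langle\xi,d\rangle_n$ are centered Gaussians of bounded variance. A union bound and rescaling give (i).

For (ii), let $\bar\xi$ be $\xi$ clipped to $[-K,K]$. As functions of $a$, both $\|\xi-\bar\xi\|/\sqrt n$ and $\langle\bar\xi,d\rangle_n$ are $C/\sqrt n$-Lipschitz. The first has mean at most $C/K$, and the second has mean zero by symmetry. So whp the first is at most $C/K+o(1)$ and the second is at most $\eta$ in absolute value. Replacing $\xi$ by $\bar\xi$ therefore gives an admissible weighting after rescaling by constants.

The Gram matrices of the tensors $Y(i)$ in (4) are built by entrywise products and multiplication by bounded matrices, so they have norm at most $C$. The replacement thus changes the tensor by at most $C\|\xi-\bar\xi\|/\sqrt n$. Take $K$ large. ∎

### B.2 Uniform estimates for one edge

The set $\mathcal B$ has only $e^{O(n\log n)}$ extreme points, while $W$ has $Ln^2$ entries. This gives estimates that remain valid when $P$, $Q$ and $\mathbf d$ are chosen after seeing $W$.

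**Lemma 4.** *Let $\tilde W$ be an independent copy of $W$, and let $u\ge C\eta$. Let $\lambda_e=\prod\tau(D_v^2)\in[0,1]$, the product being over the interior vertices of the path $e$. Each of the following events has probability at most $e^{-cu^2n^2}$.*

*(a) $W,\tilde W\in\Omega$, and for some $e$, admissible $\mathbf d,\tilde{\mathbf d}$ and $P,Q\in\mathcal B$,*
$$|\tau(A_e(W,\mathbf d)^\top PA_e(\tilde W,\tilde{\mathbf d})Q^\top)|>u.$$

*(b) $W\in\Omega$, and for some $e$, admissible $\mathbf d$ and $P,Q\in\mathcal B$,*
$$|\tau(A_e(W,\mathbf d)^\top PA_e(W,\mathbf d)Q^\top)-\lambda_e\tau(P)\tau(Q)|>u.$$

*Proof. Fluctuations.* Let $\Phi$ be the trace in (a), where $\tilde W$ is either independent of $W$ or equal to it. First fix $P,Q\in\mathcal B$ and weightings with entries in $[-1,1]$. For weights in $\Omega$, $\Phi$ is $C/\sqrt n$-Lipschitz in Frobenius norm. Composing with the projection onto $\Omega$ gives a globally Lipschitz function. By Cauchy–Schwarz, this changes the mean by $O(e^{-cn})$. Since the entries have variance $1/n$, the probability that the weights lie in $\Omega$ and $|\Phi-\mathbb E\Phi|>u/2$ is at most $2e^{-cu^2n^2}$.

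The difference $\Phi-\mathbb E\Phi$ is affine separately in $P$, $Q$, each $d_v$ and each $\tilde d_v$. Its absolute value is therefore largest at signed permutations and sign vectors. There are $e^{O(\eta^2n^2)}$ such choices, so a union bound makes the estimate uniform.

*Means.* It remains to show that, for fixed admissible arguments, the means are within $O(\eta)$ of $0$ in (a) and of $\lambda_e\tau(P)\tau(Q)$ in (b). For a descending edge, $\mathbb EA_e=0$. Repeated use of $\mathbb E[W_\ell^\top XW_\ell]=\tau(X)I$ gives $\mathbb E[A_e^\top PA_e]=\lambda_e\tau(P)I$.

For the bent edge, $\mathbb EA_e=\tau(D_o)\,\mathbb E[H_1^\top H_2]$ has norm $O(\eta)$, which settles (a). In (b) the trace is $\tau(EXEX')$, where $E=W_\ell^\top D_oW_\ell$, $X=H_1PH_1^\top$ and $X'=H_2Q^\top H_2^\top$. Wick's formula gives
$$\mathbb E_{W_\ell}\tau(EXEX')=\tau(D_o)^2\tau(XX')+\tau(D_o^2)\big[\tau(X)\tau(X')+n^{-1}\tau(X^\top X')\big].$$
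The first and last terms have mean $O(\eta^2)$. By the Poincaré inequality, $\tau(X)$ and $\tau(X')$ have variance $O(n^{-2})$. Finally, $\tau(D_o^2)\,\mathbb E\tau(X)\,\mathbb E\tau(X')=\lambda_e\tau(P)\tau(Q)$, as for descending edges. ∎

### B.3 The correlation bound

We use one elementary inequality. Suppose that $S_1,\dots,S_J$ have norm at most $C$, that $|\langle S_i,S_j\rangle|\le\gamma$ for $i\ne j$, and that all $|\langle\mathbf f,S_j\rangle|\ge\theta$. Applying Cauchy–Schwarz to a signed sum of the $S_j$ gives
$$\theta^2\le\|\mathbf f\|^2(C^2/J+\gamma).\tag{8}$$

**Lemma 5.** *Let $\nu=\nu(\mathcal T)\ge1$, and let $\mathcal F$ have gap $r\in[1,n]$. Whp, for all $f\in\mathcal F$ and all admissible $\mathbf d$,*
$$|\langle f,I_N(S(W,\mathbf d))\rangle|\le C\|f\|\big(r^{-\nu/2}+\sqrt\eta\big).$$

*Proof.* Normalize $\|f\|=1$, and let $\mathbf f$ be as in (2).

*Step 1: one unknown edge destroys the correlation.* For an edge $e$, let $\mathcal Z_e$ be the set of $W'\in\Omega$ such that
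$$|\langle\mathbf f,S[\mathbf d,X]\rangle|>C_2\sqrt\eta$$
for some admissible $\mathbf d$ and some matrices $X$ of norm at most $2\cdot9^L$ with $X_e=A_e(W',\mathbf d)$.

We claim that $\Pr[\mathcal Z_e]<1/(4|\mathcal E|)$ if $C_2$ is large. Otherwise, draw $n$ independent points from the Gaussian law conditioned on $\mathcal Z_e$. Take $u=C\eta$ in Lemma 4(a). A given pair falls in the event there with probability at most $16|\mathcal E|^2e^{-n}$, so for some draw no pair does. By Lemma 2, the $n$ tensors witnessing membership in $\mathcal Z_e$ then have bounded norms and pairwise inner products $O(\eta)$. This contradicts (8).

Hence $\mathcal A_f=\Omega\setminus\bigcup_e\mathcal Z_e$ is a closed set of probability at least $\frac12$.

*Step 2: the teacher is close to every $\mathcal A_f$.* By isoperimetry, $\operatorname{dist}_F(W,\mathcal A_f)^2>2n/r$ with probability at most $e^{-n^2/r}$. There are at most $2^{n^2/r}$ students. So whp every $f\in\mathcal F$ has some $W'\in\mathcal A_f$ with $\|W-W'\|_F^2\le2n/r$. Assume also, as holds whp, that $W\in\Omega$ and that the event in Lemma 4(b) fails for $u=C\eta$.

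Fix $f$, this $W'$, and an admissible $\mathbf d$. Write $A_e=A_e(W,\mathbf d)$ and $\Delta_e=A_e-A_e(W',\mathbf d)$. Then
$$\|\Delta_e\|\le2\cdot9^L,\qquad\|\Delta_e\|_F^2\le Cn/r.$$
Let $\mathcal M$ be a matching of size $\nu$. Replace $A_e$ by $\Delta_e$ for the edges of $\mathcal M$, one at a time, and call the final tensor $S^\Delta$. Each replacement subtracts a tensor with $A_e(W',\mathbf d)$ on the edge $e$. Since $W'\notin\mathcal Z_e$,
$$|\langle\mathbf f,S(W,\mathbf d)\rangle|\le\sqrt{N!}\,\|S^\Delta\|+\nu C_2\sqrt\eta.\tag{9}$$

*Step 3: cutting the other edges.* Expand $\|S^\Delta\|^2$ using (6), as a sum over $i,i'\in[n]^{\mathcal V}$ that agree on the leaves. To *cut* an edge $e=uv\notin\mathcal M$ is to make the replacement
$$A_e(i_u,i_v)A_e(i'_u,i'_v)\ \longmapsto\ \frac{\lambda_e}n\,\mathbf 1\{i_u=i'_u\}\,\mathbf 1\{i_v=i'_v\}.$$
In (7), a cut edge $uw$ contributes the bounded matrix $\lambda_{uw}\tau(Q_{w\to u})I$. So the proof of Lemma 2 still applies after any number of cuts. The next cut changes the sum from $\tau(A_e^\top PA_eQ^\top)$ to $\lambda_e\tau(P)\tau(Q)$, for some $P,Q\in C\mathcal B$. By Lemma 4(b), the change is $O(\eta)$.

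Cut every edge outside $\mathcal M$. Each internal vertex meets such an edge, so only the terms with $i=i'$ remain. Using $|\mathcal V|=|\mathcal E|+1$,
$$\|S^\Delta\|^2\le n^{-1}\,n^{-(|\mathcal E|-\nu)}\,n^{|\mathcal V|-2\nu}\prod_{e\in\mathcal M}\|\Delta_e\|_F^2+C\eta=\prod_{e\in\mathcal M}\frac{\|\Delta_e\|_F^2}n+C\eta.$$
This is at most $C(r^{-\nu}+\eta)$. Substitute it in (9). ∎

## C Proofs of Main Theorems

### C.1 Proof of Theorem 1(b)

Since $\Pr[\nu\ge k]>\epsilon$, there is a finite set $\mathcal K$ of trees with $\nu\ge k$ and $\pi(\mathcal K)>\epsilon$. Let $\Psi$ be any mean-zero function within $\delta$ of $\sum_{\mathcal K}\sqrt{\pi(\mathcal T)}\,G_{\mathcal T}$. By Lemma 1, whp every ensemble with error at most $\epsilon$ satisfies
$$\langle F_T,\Psi\rangle\ge\langle g,\Psi\rangle-\sqrt\epsilon\,\|\Psi\|\ge\pi(\mathcal K)-\sqrt{\epsilon\,\pi(\mathcal K)}-C\delta-o(1).$$
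For a small fixed $\delta$, the right side is at least some $c>0$. The constant $F_0$ contributes nothing to the left side, so
$$c\le V\max_{f\in\mathcal F}\frac{|\langle f,\Psi\rangle|}{\|f\|}.\tag{10}$$
Choose $\Psi$ by replacing each $S_{\mathcal T}$ with its approximation from Lemma 3(ii). By Lemma 5, the maximum is whp at most $C(r^{-k/2}+\sqrt\eta)$. Since $r^k\le n^{1/3}$, we have $\sqrt\eta=o(r^{-k/2})$. Thus $V^2\ge cr^k$. ∎

### C.2 Proof of Theorem 1(a)

**Rounding.** For $\delta\in(0,1)$, round the entries of a matrix $A$ independently and without bias to $\delta n^{-1/2}\mathbb Z$. Some outcome $\hat A$ has $\|\hat A-A\|\le C\delta$. If $\|A\|\le C$, the rows and columns of $\hat A$ are grid points in a ball of constant radius. By comparing volumes, there are at most $(C/\delta)^n$ such points.

Choose a finite set $\mathcal K$ of trees with $\nu\le k$ and $\pi(\mathbb T_L\setminus\mathcal K)<\epsilon$. For each tree in $\mathcal K$ with $N\ge2$, apply Lemma 3(ii) and absorb $C_\delta$ into one edge matrix. Then round the edge matrices as above and the vertex weights to $\delta'\mathbb Z$, using a much smaller constant $\delta'$ for both. By Lemma 2 and multilinearity, the resulting tensor $\hat S_{\mathcal T}$ of the form (6) is within $2\delta$ of $S_{\mathcal T}$.

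If $N=1$, round the vector $S_{\mathcal T}$ directly. It defines a single linear student with $O(n)$ bits.

For small $\delta$, Lemma 1 gives whp
$$\|g-F_0-g^*\|\le\sqrt\epsilon-c,\qquad g^*=\sum_{\mathcal T\in\mathcal K}\sqrt{\pi(\mathcal T)}\,I_N(\hat S_{\mathcal T}).\tag{11}$$

**Splitting.** Fix a tree with $N\ge2$, and a vertex cover $\mathcal C$ of its skeleton with $|\mathcal C|\le k$. Partition $[n]$ into $R$ blocks of size at most $\lceil n/R\rceil$. For $\omega\in[R]^{\mathcal C}$, let $\hat S_\omega$ be the part of the sum (6) in which $i_v$ lies in block $\omega_v$ for every $v\in\mathcal C$. Then
$$\sum_\omega\hat S_\omega=\hat S_{\mathcal T},\qquad\sum_\omega\|\hat S_\omega\|^2\le C.$$
To see the inequality, give an independent random sign to each block at each cover vertex. The sum of squares is the expected squared norm of the correspondingly signed sum. The signs can be absorbed into edge matrices, so Lemma 2 bounds that norm.

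**The students.** Define
$$f_{\omega,y}(x)=\langle\hat S_\omega,(x+y_1)\otimes\cdots\otimes(x+y_N)\rangle.$$
To choose the biases, take independent $x_1,\dots,x_N\sim N(0,NI_n)$. Let $x$ be their average, and put $y_j=x_j-x$. Then $x$ is standard Gaussian and independent of $y$, and
$$\mathbb E_y\|f_{\omega,y}\|^2=N^N\|\hat S_\omega\|^2,\qquad\mathbb E_yf_{\omega,y}=I_N(\hat S_\omega).\tag{12}$$
The first identity follows from independence of the $x_j$. In the second, the two sides have the same degree-$N$ homogeneous part. Both are orthogonal to polynomials of lower degree, because a monomial of degree below $N$ omits some $x_j$.

The vectors $(y_1(i),\dots,y_N(i))$ are i.i.d. in $i$, and (12) involves only their moments up to degree $2N$. By Gauss–Hermite quadrature, we may replace their law by a finitely supported one with the same moments. Then $y$ takes $O(n)$ bits.

Every edge meets $\mathcal C$, so $f_{\omega,y}$ uses at most $\lceil n/R\rceil$ rows or columns of each matrix. It is evaluated with one restricted matrix–vector product per edge and entrywise products at the vertices. Its description and its evaluation both cost at most $C(n^2/R+n)$.

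Let $\mathcal F$ contain all nonzero functions with such descriptions, together with the rounded linear functions. This class does not depend on the teacher. For $R=\lceil C'r\rceil$ with $C'$ large, and $r\le cn$, it has gap $r$ and the required evaluation cost. By (12) and Cauchy–Schwarz, $g^*$ is a linear combination of its members with total weight at most $V_0=Cr^{k/2}$.

**The greedy rounds.** We argue as in [9]. Let $\rho_t=g-F_{t-1}$ and $\gamma_t=\|\alpha_tf_t\|=\max_f|\langle\rho_t,f\rangle|/\|f\|$. While $\|\rho_t\|^2>\epsilon$, (11) and (1) give
$$c\sqrt\epsilon\le\|\rho_t\|^2-\langle\rho_t,g-F_0-g^*\rangle=\langle\rho_t,g^*-(F_{t-1}-F_0)\rangle\le\gamma_t\big(V_0+\sqrt{2t}\big).$$
So $\gamma_t^2\ge c/(V_0^2+t)$. Since $\sum_t\gamma_t^2\le2$, we get $\log\frac{V_0^2+T+1}{V_0^2+1}\le C$. Hence $T\le Cr^k$. ∎

### C.3 Proof of Proposition 4

If $L=1$, the skeleton is an edge or a star, which gives (i). In general the skeleton has at most $2N-2$ vertices, so $\nu\le N$. Conversely, $j$ vertex-disjoint paths between leaves of $\mathcal T$ give $\nu\ge j$.

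(ii) For ReLU, $\kappa'(t)=1-\arccos(t)/\pi$ [13]. Thus $\kappa'(1)=1$, and $\kappa(t)\ge t$ on $[0,1]$ by convexity. The chain rule gives
$$\mathbb E[N(1-t^{N-1})]=1-\kappa_L'(t)\le L\arccos(t)/\pi.$$
Taking $t=1-1/k$ yields $\epsilon_k\le\Pr[N>k]\le Ck^{-3/2}$.

Expanding $\kappa''(t)=1/(\pi\sqrt{1-t^2})$ shows that $p_m\ge cm^{-5/2}$ for even $m\ge2$. Let $J(\mathcal T)\le\nu$ count the children of the root with at least two leaves below them. Since $L\ge2$, each child qualifies independently with a fixed positive probability. The root has at least $Cj$ children with probability at least $cj^{-3/2}$, so
$$\Pr[J\ge j]\ge c_Lj^{-3/2}\qquad(j\ge1).\tag{13}$$

(iii) Here $p_0=0$ and $p_1<1$. The offspring mean is $\bar m=\sum mp_m=\mathbb E\sigma'(Z)^2\in(1,\infty)$. By the Seneta–Heyde theorem [22], the generation sizes satisfy $N_L^{1/L}\to\bar m$ almost surely. Now $\nu\le N_L$, and $\nu$ is at least the number of vertices in generation $L-1$ with two or more children. Given $N_{L-1}$, that number is $\operatorname{Bin}(N_{L-1},1-p_1)$. So $\nu^{1/L}\to\bar m$ in probability, and the claim for $k(\epsilon)$ follows. ∎

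### C.4 Proof of Theorem 2

The upper bound follows from Theorem 1(a) and Proposition 4(ii).

For the lower bound, let $j$ be the largest integer with $c_Lj^{-3/2}>\epsilon$, so that $j=\Theta(\epsilon^{-2/3})$. Take $\epsilon$ small enough that $j\ge8/\beta$. By (13), there is a finite set $\mathcal K$ of trees with $J\ge j$ and $\pi(\mathcal K)>\epsilon$.

Fix $\mathcal T\in\mathcal K$. Order its root subtrees so that $\mathcal U_1,\dots,\mathcal U_j$ each have at least two leaves. Let $\mathcal S(W)$ be the set of order-$N$ tensors
$$S^{(1)}(W,\mathbf d_1)\otimes\cdots\otimes S^{(j)}(W,\mathbf d_j)\otimes S',$$
where $S^{(c)}$ is the skeleton tensor of $\mathcal U_c$, each $\mathbf d_c$ is admissible, and $\|S'\|\le1$.

In (4), the factor $\sum_{i'}W_L(i,i')Y_{\mathcal U_c}(i')$ is the tensor of $\mathcal U_c$ in a network of depth $L-1$ with Gaussian readout $\sqrt n\,W_L(i,\cdot)$. If $\mathcal U_c$ has one leaf, this factor is bounded on $\Omega$. Otherwise we apply Lemma 3(i), with a union bound over $i$. It follows that whp $S_{\mathcal T}$ is a combination of members of $\mathcal S(W)$ whose absolute coefficients sum to at most $\sqrt n(\log n)^C$.

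Fix a student with $\|f\|=1$, and put $B=n^2/r$. Let $\mathcal Z$ be the set of $W\in\Omega$ for which some $S\in\mathcal S(W)$ has $|\langle\mathbf f,S\rangle|>C_3r^{-j/4}$. We claim that $\Pr[\mathcal Z]<e^{-B}$ if $C_3$ is large.

Otherwise, draw $n^j$ independent points conditioned on $\mathcal Z$. Apply Lemma 4(a) to $\mathcal U_1,\dots,\mathcal U_j$ with $u=Cr^{-1/2}$, which is allowed since $\beta<1$. For large $C$, a given pair falls in one of those events with probability at most $je^{2B-cu^2n^2}\le je^{-B}$. So for some draw no pair does. By Lemma 2, the witnessing tensors then have bounded norms and pairwise inner products $O(r^{-j/2})$. This contradicts (8).

A union bound over $\mathcal F$ now gives, whp,
$$|\langle f,G_{\mathcal T}\rangle|\le\sqrt n(\log n)^C\,r^{-j/4}\|f\|\qquad(f\in\mathcal F,\ \mathcal T\in\mathcal K).$$
Inequality (10) used only $\pi(\mathcal K)>\epsilon$. Applying it with $\Psi=\sum_{\mathcal K}\sqrt{\pi(\mathcal T)}\,G_{\mathcal T}$ gives $V^2\ge r^{j/2}n^{-2}\ge r^{j/4}$. ∎

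### C.5 Proof of Theorem 3

(a) In this part, constants depend only on $\sigma$ and $L$. Round each $W_\ell$ as in Section C.2, without looking at $a$, and round $a$ to $\delta\mathbb Z^n$. Let $\hat z_L$ and $\hat g$ be the resulting activations and output. For $W\in\Omega$, both $z_L$ and $\hat z_L$ are $C$-Lipschitz. By induction on layers,
$$\|z_L(x)-\hat z_L(x)\|\le C\delta(\|x\|+\sqrt n).$$
The covariance matrix $\Sigma$ of $z_L-\hat z_L$ thus has $\tau(\Sigma)\le C\delta^2$, and $\|\Sigma\|\le C$ by the Poincaré inequality. So $a^\top\Sigma a/n\le C\delta^2+o(1)$ whp. The same inequality bounds the variance of $n^{-1/2}(a-\hat a)^\top\hat z_L$ by $C\delta^2$.

Subtract from $\hat g$ the multiple of $\delta$ nearest to its mean, which is $O(\sqrt n)$ whp, and call the result $f$. With $\delta=c\sqrt\epsilon$, we get $\|g-F_0-f\|^2\le\epsilon$ whp.

Each rounded row takes at most $Cn\log(2/\epsilon)$ bits. Give each student at most $cn/(r\log(2/\epsilon))$ neurons of one layer. It reads the previous layer, stores its activations, and receives weight zero. A final student outputs $f$, with its weight chosen by line search, which does at least as well as weight one. This ensemble is progressive and has $O(r\log(2/\epsilon))$ students.

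(b) Put $B=n^2/r$, so that $D\le B$. A student's function is determined by the programs in its ancestry and the wiring among them. There are at most $\sum_{j\le D}2^{jB+j^2}\le2^{3DB}$ possibilities. These form an unconnected class with gap $r/(3D)$, to which Theorem 1(b) applies. ∎
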